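# Tracing the Parametric Center Path of a Dense System with Sublinear Average Work per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Ax\le b+dt$ be a system of $m$ inequalities in $n$ variables with bounded solution sets. The parametric center problem asks for a piecewise-linear path over an interval of $t$ that stays within a small constant distance of the analytic center, in the local Euclidean norm. One such point is given at the start. Let $\Lambda$ be the length of the interval on the logarithmic scale set by the extreme feasible values of $t$. Freund and Tan solve the problem with $O(1+m\Lambda)$ Newton steps. Short-step path following needs only $O(\sqrt m(1+\Lambda))$ steps. Each step evaluates all slacks, however, so a dense system costs about $m^{3/2}n$ operations per unit of $\Lambda$.

We give two algorithms, in exact real arithmetic, that produce a path with $O(\sqrt m(1+\Lambda))$ pieces. The first is deterministic and uses $m^{\gamma+o(1)}(1+\Lambda)$ operations, where $\gamma=\max\{\omega,\ \omega(1,\frac12,1)+\frac14\}$ is defined by the exponents of matrix multiplication. The second is randomized, succeeds with probability at least $1-1/m$, and uses $\tilde O\big((mn^{3/2}+m^{1/2}n^{\omega+o(1)})(1+\Lambda)\big)$ operations.

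The matrix multiplication bounds of 2026 give $\gamma\le 9/4$. With these bounds, and up to logarithmic factors, the better of the two algorithms improves on $m^{3/2}n$ by a factor of at least $m^{1/36-o(1)}$ for every shape of system. The gain is $m^{1/4-o(1)}$ when $n=\Theta(m)$ and $m^{1/2-o(1)}$ when $n=m^{o(1)}$.

**Key Words:** analytic center, parametric programming, Newton step, matrix multiplication, leverage score.

## 1. Introduction

The analytic center $\hat x_t$ of a bounded system $Ax\le b+dt$ (Sonnevend [22]) is the solution of

$$P(t):\qquad \text{maximize }\sum_{i=1}^m\ln(b_i+d_it-A_ix)\quad\text{s.t. } Ax<b+dt .$$

Freund and Tan [11] showed how to approximate $\hat x_t$ by a piecewise-linear function of $t$. Let $T_{\min}$ and $T_{\max}$ be the extreme feasible values of $t$. Each Newton step of their algorithm either multiplies $t-T_{\min}$ by at least $1+\frac1{128m}$ or multiplies $T_{\max}-t$ by at most $1-\frac1{128m}$. A constant-factor advance therefore takes $O(m)$ Newton steps. This paper concerns the arithmetic cost of such an advance.

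The curve of centers is a central path, so the short-step analysis of Renegar [21] and of Nesterov and Nemirovskii [19] reduces the number of steps to $O(\sqrt m)$. We claim no novelty for this count, and the examples of Deza et al. [9] indicate that it has little room to improve. The methods of Vaidya [25] and of Lee and Sidford [15] bring the average cost of a step on dense data down to about $mn$, the cost of evaluating the slacks once. The resulting total, $m^{3/2}n$, is the best earlier bound we know for the problem.

Faster algorithms are known for linear programming, but they do not trace the centers. Those of Cohen, Lee and Song [8], van den Brand [3], and van den Brand et al. [4] control complementarity only coordinate by coordinate, which is too weak here. For example, repeat each of $x\le1$ and $-x\le1$ a total of $m/2$ times. At $x=\delta$, with unit multipliers, all complementary products are $1\pm\delta$. Yet the distance to the center in the norm of [11] is about $\delta\sqrt m$. Jiang, Kyng and Zöcklein [13] do compute a center accurately, with one matrix inversion and $\tilde O(m^2)$ further operations. Doing so at $\sqrt m$ breakpoints again costs $m^{5/2}$.

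Both of our algorithms start from a familiar fact (see Vavasis and Ye [26] and [13]): over $\ell$ short steps, only $O(\ell^2)$ slacks change by a constant factor. The difficulty is that these slacks are not known in advance, and that the small changes in all the others still matter.

The first algorithm computes about $m^{1/4}$ centers at once. It uses the Bregman iteration of Bauschke, Bolte and Teboulle [2] and Lu, Freund and Nesterov [18], with a reference function that is exactly quadratic in every slack that has moved little. Each center then needs only $O(\log m)$ dense matrix-vector products, and these can be grouped into matrix products. The projection matrix is maintained as in [3, 8, 16].

The second algorithm keeps a nested family of small weighted subsystems. An arc of $\ell$ steps is represented, to constant accuracy, by $\tilde O(n\ell^2)$ constraints. We use the uniform-sampling argument of Cohen et al. [7] and the variance reduction of Johnson and Zhang [14]. Related constructions for a single regression problem appear in Clarkson, Wang and Woodruff [6] and Jambulapati et al. [12].

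Section 2 states the results and gives the outer algorithm. Section 3 collects notation and preliminary estimates. Sections 4 and 5 analyze the deterministic and the randomized method, respectively.

## 2. The Parametric Center Problem

Equality constraints can be eliminated as in [11], so we consider inequalities only. Let $(T_{\min},T_{\max})$ be the interval on which $Ax<b+dt$ is solvable, and assume that the solution sets are bounded. Then $m>n\ge1$. We are given finite numbers with $T_{\min}<\underline t<\bar t<T_{\max}$.

Following [11], call $x$ *centered at $t$* if

$$s=b+dt-Ax>0\qquad\text{and}\qquad\|S^{-1}A(x-\hat x_t)\|\le \tfrac1{21},\quad S=\operatorname{diag}(s).$$

We are given a point $x^0$ centered at $\underline t$. A *trace* is a continuous piecewise-linear function $\bar x$ on $[\underline t,\bar t]$ such that $\bar x(t)$ is centered at $t$ for every $t$. (The path in [11] meets this tolerance at its breakpoints, and the tolerance $0.585$ between them.) Put

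$$R_-=\frac{\bar t-T_{\min}}{\underline t-T_{\min}},\qquad R_+=\frac{T_{\max}-\underline t}{T_{\max}-\bar t},\qquad \Lambda=\ln R_-+\ln R_+ ,$$

where a ratio equals 1 if its endpoint is infinite. In this notation the algorithm of [11] takes $O(1+m\Lambda)$ Newton steps. Our comparisons with earlier work refer to $\Lambda\ge1$.

We count exact real operations, including comparisons, square roots and, in the randomized method, random draws. We make no claim about bit complexity. Let $\omega(1,\kappa,1)$ be the exponent for multiplying an $N\times N^\kappa$ matrix by an $N^\kappa\times N$ matrix, and set

$$\omega=\omega(1,1,1),\qquad \gamma=\max\{\omega,\ \omega(1,\tfrac12,1)+\tfrac14\}.$$

The bounds in [1] give $\gamma<2.372$. The recent results $\omega\le9/4$ [20] and $\omega(1,\frac12,1)=2$ [24] give $\gamma\le9/4$.

**Theorem 2.1 (Main Theorem).** *Under the assumptions above, a trace with $O(\sqrt m(1+\Lambda))$ pieces can be computed*

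*(i) deterministically, in $m^{\gamma+o(1)}(1+\Lambda)$ operations;*

*(ii) with probability at least $1-1/m$, in $\tilde O\big((mn^{3/2}+m^{1/2}n^{\omega+o(1)})(1+\Lambda)\big)$ operations, where $\tilde O$ hides powers of $\log(m(2+\Lambda))$.*

*Neither algorithm needs to know $T_{\min}$ or $T_{\max}$.*

### 2.1 Properties of the Parametric Center

Put $W=\bar t-\underline t$. Append $m$ copies of each of the inequalities $t\ge\underline t-W$ and $t\le\bar t+W$. These do not involve $x$, so the centers are unchanged. Write the resulting $3m$ inequalities in $z=(x,t)$ as $\tilde Az\le\tilde b$, and define

$$s(z)=\tilde b-\tilde Az,\qquad Z=\{z\mid s(z)>0\},\qquad F(z)=-\sum_i\ln s_i(z).$$

The set $Z$ is bounded, and $\tilde A$ has full column rank. On $Z$, the variable $t$ ranges between

$$T^-=\max\{T_{\min},\underline t-W\}\qquad\text{and}\qquad T^+=\min\{T_{\max},\bar t+W\}.$$

Let $c$ be the vector with $c^Tz=t$. For real $\eta$, let $z(\eta)$ minimize $F(z)-\eta c^Tz$, and put $t(\eta)=c^Tz(\eta)$. Then $z(\eta)=(\hat x_{t(\eta)},t(\eta))$.

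We measure the separation of two points of $Z$ by

$$D(z,z')=\sum_i\frac{(s_i(z)-s_i(z'))^2}{s_i(z)s_i(z')}=(\nabla F(z)-\nabla F(z'))^T(z-z').$$

Fix a sufficiently small absolute constant $r>0$. We say that $z$ is *close* to $z'$ if $D(z,z')\le r^2$. Let $K=2^J$ be the power of two in $[\sqrt m,2\sqrt m)$. For a starting value $\lambda_0$, define the grid

$$\theta=\ln\Big(1+\frac r{6\sqrt m}\Big),\qquad \eta_j=\frac mW\sinh(\lambda_0+j\theta),\qquad \hat z_j=z(\eta_j).$$

The numbers $e^{\lambda_0+j\theta}$ form a geometric progression, so the grid can be generated with the permitted operations.

**Proposition 2.1.** *If $|j-k|\le K$, then $D(\hat z_j,\hat z_k)\le r^2(j-k)^2$.*

*Proof.* Differentiating $\nabla F(z(\eta))=\eta c$ gives $dt/d\eta=v$, where $v=c^T(\nabla^2F)^{-1}c$. We have

$$\eta^2v=\nabla F^T(\nabla^2F)^{-1}\nabla F\le3m.$$

The appended slacks are at most $3W$. Hence $\nabla^2F\succeq \frac m{9W^2}cc^T$, and $v\le9W^2/m$.

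Put $\eta=(m/W)\sinh\lambda$, and let a dot denote differentiation in $\lambda$. Then $\dot\eta^2v=(m^2/W^2+\eta^2)v\le12m$, so $\dot t\le12m/\dot\eta$. On an interval of length $\Delta=\theta|j-k|\le1$, the function $\dot\eta$ varies by a factor of at most $e^\Delta$. Therefore

$$D(\hat z_j,\hat z_k)=(\eta_j-\eta_k)(t(\eta_j)-t(\eta_k))\le12m\Delta^2e^\Delta\le r^2(j-k)^2.\qquad\blacksquare$$

### 2.2 The Algorithm

A *sweep* receives a point $z_k$ close to $\hat z_k$. It returns points $z_j$ close to $\hat z_j$ for $j=k+1,\dots,k+K$. The next two theorems are proved in Sections 4 and 5.

**Theorem 2.2 (Deterministic Sweep).** *A sweep can be performed in $m^{\gamma+o(1)}$ operations.*

**Theorem 2.3 (Randomized Sweep).** *Let $\mu\ge4m$. With probability at least $1-\mu^{-3}$, a sweep can be performed in $(mn^{3/2}+m^{1/2}n^{\omega+o(1)})\log^{O(1)}\mu$ operations.*

Write $t_j=c^Tz_j$. Local norms and Newton decrements are defined in Section 3.

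**Step 0 (Initialization).** Apply Newton's method to $P(\underline t)$ from $x^0$ until the decrement at the current point $x$ is at most $r/4$. Set $z_0=(x,\underline t)$. Choose $\eta_0$ to minimize $\|\nabla F(z_0)-\eta c\|^*_{z_0}$; this determines $\lambda_0$. Retain $z_0$ and set $k=0$.

**Step 1 (Sweep).** Compute $z_{k+1},\dots,z_{k+K}$.

**Step 2 (Extend the Path).** Examine these points in order. Retain $z_j$ if $t_j$ exceeds all earlier values, and join it by a segment to the last retained point.

**Step 3 (Test).** If some $t_j\ge\bar t$, cut the path at $\bar t$ and stop. Otherwise increase $k$ by $K$ and return to Step 1.

### 2.3 Algorithmic Performance

The following lemma is proved in Section 3.

**Lemma 2.1.** *Step 0 takes $O(1)$ Newton steps, and $z_0$ is close to $\hat z_0$. If every $z_j$ is close to $\hat z_j$, then every point $(x,t)$ of the constructed path has $x$ centered at $t$, and*

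$$-\frac{6m}{t_j-T^-}\le\eta_j\le\frac{6m}{T^+-t_j}.\tag{2.1}$$

*Proof of Theorem 2.1.* We have $W/(\underline t-T^-)\le R_-$ and $W/(T^+-\bar t)\le R_+$. Also $\operatorname{arcsinh}u\le\ln(1+2u)$ for $u\ge0$. As long as $t_j<\bar t$, inequality (2.1) therefore gives

$$-\ln(13R_-)\le\lambda_0\le\lambda_0+j\theta\le\ln(13R_+).$$

So the algorithm stops after $O(\sqrt m(1+\Lambda))$ grid points, that is, after $O(1+\Lambda)$ sweeps.

Step 0 costs $O(mn^{\omega-1+o(1)})$, which is within both bounds. Theorem 2.2 now gives (i). For (ii), use Theorem 2.3 with $\mu=4mh$ in the $h$-th sweep. The failure probabilities sum to less than $1/m$. ■

**Corollary 2.1.** *With the bounds of [20, 24], the better of the two algorithms uses $\tilde O\big(m^{3/2-1/36+o(1)}n(1+\Lambda)\big)$ operations.*

*Proof.* If $n\ge m^{7/9}$, then $m^{9/4}\le m^{3/2-1/36}n$, and we use (i). Otherwise $mn^{3/2}\le m^{3/2-1/9}n$ and $m^{1/2}n^{9/4}\le m^{3/2-1/36}n$, and we use (ii). ■

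When $n=m^{o(1)}$, the cost of a randomized sweep is $m^{1+o(1)}$, almost that of reading the data. When $n=\Theta(m)$, the bound $m^{9/4+o(1)}$ for a deterministic sweep equals the current bound for a single Newton step.

### 2.4 Strictly Monotone Linear Programming

As in [11], write a linear program as $\max\{t\mid Ax\le b+dt\}$. Neither the sweeps nor Lemma 2.1 uses the assumption $\bar t<T_{\max}$, so the algorithm may be run with any $\bar t>\underline t$. The retained points are strictly feasible and centered, and their objective values strictly increase.

**Corollary 2.2.** *Let $\bar t>\underline t$ and $0<\varepsilon<1$. After $O(1+\ln R_-+\ln(1/\varepsilon))$ successful sweeps, the algorithm has either reached $\bar t$ or retained a point with $T_{\max}-t\le\varepsilon W$.*

*Proof.* After that many sweeps, $\eta_j\ge6m/(\varepsilon W)$. By (2.1), $T^+-t_j\le\varepsilon W$. If $t_j<\bar t$, then $T^+<\bar t+W$, and so $T^+=T_{\max}$. ■

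This does not improve the running time of [13] for finding an optimal solution alone. It supplies the whole monotone path of centers as well.

## 3. Notation and Preliminary Results

### 3.1 Local Norms

Let $f$ have a positive definite Hessian on a relatively open convex subset of an affine space with direction space $V$. Define

$$\|v\|_z=(v^T\nabla^2f(z)v)^{1/2},\qquad\|g\|_z^*=\max\{g^Tv\mid v\in V,\ \|v\|_z\le1\}.$$

The Newton decrement is $\nu(z)=\|\nabla f(z)\|_z^*$. Unless stated otherwise, $f=F$.

Every function to which we apply Newton's method is a linear function plus a sum $\sum_i f_i(s_i)$, defined where the slacks in the sum are positive. In each case $f_i''=w_i/\varphi^2$, where $w_i\ge1$, the function $\varphi$ is 1-Lipschitz, and $0<\varphi(u)\le u$.

If $\rho=\|z'-z\|_z$, then $|s_i(z')-s_i(z)|\le\rho\,\varphi(s_i(z))$. Consequently

$$\frac{\|v\|_z}{1+\rho}\le\|v\|_{z'}\le\frac{\|v\|_z}{1-\rho}.\tag{3.1}$$

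The left inequality holds for every $z'$ in the domain. The right one holds for $\rho<1$, which also forces $z'$ into the domain.

The following standard facts [19] are obtained by integrating (3.1) along a segment. They require no third derivative.

**Lemma 3.1.** *(a) If $\rho<1$, then $\|\nabla f(z')-\nabla f(z)\|_z^*\le\rho/(1-\rho)$.*

*(b) If $\nu=\nu(z)<1/2$, then $f$ has a minimizer $z^*$, and $\|z^*-z\|_z\le\nu/(1-\nu)$.*

*(c) If $\nu<1/2$, the decrement after one Newton step is at most $(\nu/(1-\nu))^2$.*

### 3.2 Measures of Closeness

Put $\psi(u)=(u-1)^2/u$, so that $D(z,z')=\sum_i\psi(s_i(z')/s_i(z))$. We use the same notation $D$ for two positive slack vectors.

**Lemma 3.2.** *Let $u>0$, $D=D(z,z')$ and $\rho=\|z'-z\|_z$.*

*(a) $(\ln u)^2\le\psi(u)$, $\ \min\{(u-1)^2,1\}\le2\psi(u)$, and $u\le\psi(u)+2$.*

*(b) If $\frac12\le v\le2$, then $\psi(uv)\le4\psi(u)+2\psi(v)$.*

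*(c) $\rho^2\le D(D+2)$, and hence $\rho\le D+1$. If $\rho<1$, then $D\le\rho^2/(1-\rho)$.*

*Proof.* Part (a) is elementary. For (b), we may assume $u\ge1$, since $\psi(1/u)=\psi(u)$. The identity

$$\sqrt{uv}-\frac1{\sqrt{uv}}=\sqrt v\Big(\sqrt u-\frac1{\sqrt u}\Big)+\frac1{\sqrt u}\Big(\sqrt v-\frac1{\sqrt v}\Big)$$

gives $\sqrt{\psi(uv)}\le\sqrt{2\psi(u)}+\sqrt{\psi(v)}$, and we square. For (c), let $u_i$ be the slack ratios. Then $\rho^2=\sum_iu_i\psi(u_i)$ and $1-\rho\le u_i\le D+2$. ■

In particular, two close points are within $2r$ of each other in either local norm, and their slack ratios lie in $[\frac12,2]$.

### 3.3 Proof of Lemma 2.1

By Lemma 3.1(a), the decrement at $x^0$ is at most $1/20$. So $O(1)$ Newton steps suffice in Step 0. By duality,

$$\min_\eta\|\nabla F(z_0)-\eta c\|_{z_0}^*=\max\{\nabla F(z_0)^Tv\mid c^Tv=0,\ \|v\|_{z_0}\le1\},$$

and the right side is the decrement for $P(\underline t)$. Lemmas 3.1(b) and 3.2(c) show that $z_0$ is close to $\hat z_0$.

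For $z'\in Z$ we have $\eta_jc^T(z'-\hat z_j)=\sum_i(1-s_i(z')/s_i(\hat z_j))\le3m$. Thus

$$-\frac{3m}{t(\eta_j)-T^-}\le\eta_j\le\frac{3m}{T^+-t(\eta_j)}.$$

The point $z_j+2(\hat z_j-z_j)$ lies in $Z$, because $4r<1$. Hence the distance from $t(\eta_j)$ to either endpoint is at least half the corresponding distance from $t_j$. This proves (2.1).

Call two points *near* if their local distance is $O(r)$, with a constant independent of $r$. By (3.1), nearness is symmetric, and it survives convex combinations and a bounded number of compositions.

We claim that if $z=(x,t)$ is near some $z(\eta)$, then $z$ is near $(\hat x_t,t)$. Indeed, Lemma 3.1(a) gives $\|\nabla F(z)-\eta c\|_z^*=O(r)$. Restricting to directions with $c^Tv=0$ shows that the decrement of $x$ for $P(t)$ is $O(r)$. Lemma 3.1(b) proves the claim.

Now let $z_i$ and $z_j$ be consecutive retained points. Then $t_{j-1}\le t_i<t_j$, so some point $z'$ of the segment $[z_{j-1},z_j]$ has last coordinate $t_i$. By Proposition 2.1, $z'$ is near $\hat z_j$. By the claim, both $z'$ and $z_i$ are near $(\hat x_{t_i},t_i)$. Thus $z_i$ is near $\hat z_j$, and so is the whole segment $[z_i,z_j]$.

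Applying the claim once more, every point $(x,t)$ of this segment is within $O(r)$ of $(\hat x_t,t)$. For small $r$ this is at most $1/21$. ■

From now on $r$ is fixed, and implied constants may depend on it.

## 4. Analysis of the Deterministic Sweep

### 4.1 Computing One Center

We work with scaled slacks. Let $\mathcal A\subset\mathbb R^{3m}$ be an affine space whose positive part is nonempty and bounded. Let $P$ be the orthogonal projection onto its direction space $V$, given as an explicit matrix. Let $\sigma^*$ minimize over $\mathcal A$ a function of the form

$$G(\sigma)=(\text{linear function})-\sum_i\ln\sigma_i .$$

**Lemma 4.1.** *Suppose $\sigma^0\in\mathcal A$ has all its entries in $[\frac12,2]$, and $D(\sigma^0,\sigma^*)\le E$, where $1\le E=O(m)$. Then a point of $\mathcal A$ close to $\sigma^*$ can be computed in a prescribed number $O(\log m)$ of rounds. Each round uses one product of $P$ with a vector and $O(mE^{3/2}+E^{7/2})$ other operations.*

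*Proof.* Define $H(\sigma)=\sum_ih(\sigma_i)$, where

$$h'(u)=\begin{cases}-8-1/u,&0<u\le\frac14,\\ 16(u-1),&\frac14\le u\le4,\\ 112-256/u,&u\ge4.\end{cases}$$

Then $h''=\varphi^{-2}$ with $\varphi(u)=\max\{\min\{u,\frac14\},u/16\}$. Section 3.1 therefore applies to $H$, and all local norms in this proof are those of $H$. Moreover,

$$\nabla^2G\preceq\nabla^2H\preceq256\,\nabla^2G.\tag{4.1}$$

Write $B_H(\sigma',\sigma)=H(\sigma')-H(\sigma)-\nabla H(\sigma)^T(\sigma'-\sigma)$, and define $B_G$ in the same way. By (4.1), $B_G\le B_H\le256B_G$. Also $D(\sigma,\sigma')=B_G(\sigma,\sigma')+B_G(\sigma',\sigma)$.

A round starts at a point $\sigma$ and computes $Pg$, where $g=\frac12\nabla G(\sigma)$. For $0\le\tau\le1$, let

$$H_\tau(\sigma')=B_H(\sigma',\sigma)+\tau g^T\sigma' .$$

The round returns a point $\sigma^+\in\mathcal A$ at which $H_1$ has decrement at most $\xi=2^{-17}r^2$.

*Number of rounds.* Put $\Psi(\sigma)=\frac12(G(\sigma)-G(\sigma^*))+B_H(\sigma^*,\sigma)$. Since $G(\sigma)-G(\sigma^*)=B_G(\sigma,\sigma^*)$, we have

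$$\tfrac12D(\sigma,\sigma^*)\le\Psi(\sigma)\le256\,D(\sigma,\sigma^*).$$

Let $y=\nabla H_1(\sigma^+)=\nabla H(\sigma^+)-\nabla H(\sigma)+g$. Expanding the definitions gives the two identities

$$g^T(\sigma^+-\sigma^*)=\tfrac12\big[G(\sigma^+)-G(\sigma^*)-B_G(\sigma^+,\sigma)+B_G(\sigma^*,\sigma)\big],$$

$$g^T(\sigma^+-\sigma^*)=B_H(\sigma^*,\sigma)-B_H(\sigma^*,\sigma^+)-B_H(\sigma^+,\sigma)+y^T(\sigma^+-\sigma^*).$$

Comparing them, we obtain

$$\Psi(\sigma^+)\le(1-2^{-9})\Psi(\sigma)+\xi\,\|\sigma^+-\sigma^*\|_{\sigma^+}.$$

By (4.1) and Lemma 3.2(c), the last norm is at most $16(2\Psi(\sigma^+)+1)$. Since $32\xi\le2^{-10}$, it follows that

$$\Psi(\sigma^+)\le(1-2^{-10})\Psi(\sigma)+32\xi .$$

After $k$ rounds, therefore, $\Psi\le256E(1-2^{-10})^k+r^2/4$. So $O(\log m)$ rounds give a point close to $\sigma^*$. In addition, $D(\sigma,\sigma^*)=O(E)$ at the start of every round.

*Number of Newton steps in a round.* Let $\sigma(\tau)$ minimize $H_\tau$ over $\mathcal A$, so that $\sigma(0)=\sigma$. Put

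$$D_\tau=B_H(\sigma(\tau),\sigma)+B_H(\sigma,\sigma(\tau)).$$

The optimality condition gives

$$D_\tau=-\tau g^T(\sigma(\tau)-\sigma)=\tfrac\tau2\big[G(\sigma)-G(\sigma(\tau))+B_G(\sigma(\tau),\sigma)\big]\le\tfrac12\big[G(\sigma)-G(\sigma^*)+D_\tau\big].$$

Hence

$$D(\sigma(\tau),\sigma)\le D_\tau\le G(\sigma)-G(\sigma^*)=O(E).\tag{4.2}$$

Differentiating the optimality condition gives $-g^T\,d\sigma(\tau)/d\tau=(\|g\|^*_{\sigma(\tau)})^2$. By the Cauchy–Schwarz inequality,

$$\int_0^1\|g\|^*_{\sigma(\tau)}\,d\tau\le\big(-g^T(\sigma(1)-\sigma)\big)^{1/2}=D_1^{1/2}=O(\sqrt E).\tag{4.3}$$

We follow this curve, keeping a point $\tilde\sigma$ at which $H_\tau$ has decrement at most $0.02$. Increase $\tau$ by $0.1/\|g\|^*_{\tilde\sigma}$, or up to 1 if that is less. The decrement is then at most $0.12$, and one Newton step restores the bound $0.02$.

Throughout such an increase, Lemma 3.1(b) keeps $\sigma(\tau)$ within $1/7$ of $\tilde\sigma$. By (3.1), each increase except the last contributes at least $1/12$ to the integral in (4.3). There are thus $O(\sqrt E)$ steps. A constant number of further steps at $\tau=1$ reduces the decrement to $\xi$.

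*Cost of a Newton step.* Every iterate $\tilde\sigma$ is within $1/7$ of some $\sigma(\tau)$. Apply Lemma 3.2(a) and the triangle inequality along the chain $\tilde\sigma,\ \sigma(\tau),\ \sigma,\ \sigma^*,\ \sigma^0$. With (4.2), this gives

$$\|\ln\tilde\sigma-\ln\sigma^0\|=O(\sqrt E).$$

So the set $U=\{i\mid\tilde\sigma_i\notin[\frac14,4]\}$ has $O(E)$ elements. The same holds for $\sigma$.

It follows that $\nabla H(\tilde\sigma)-\nabla H(\sigma)=16(\tilde\sigma-\sigma)+u$, where $u$ has $O(E)$ nonzero entries. Since $\tilde\sigma-\sigma\in V$,

$$P\nabla H_\tau(\tilde\sigma)=16(\tilde\sigma-\sigma)+Pu+\tau Pg,$$

which costs $O(mE)$ operations.

Also $\nabla^2H(\tilde\sigma)=16I+N$, where $N$ is diagonal and supported on $U$. Both the Newton direction and $\|g\|^*_{\tilde\sigma}$ are obtained by solving a system $16p+PNp=v$ with a known $v\in V$. This system is nonsingular, because a vector in its kernel lies in $V$ and satisfies $p^T\nabla^2H(\tilde\sigma)p=0$. It is equivalent to

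$$(16I+P_{UU}N_{UU})\,p_U=v_U,\qquad p=(v-P_{\cdot U}N_{UU}p_U)/16 .$$

These equations are solved in $O(E^3+mE)$ operations. Multiplying by $O(\sqrt E)$ proves the lemma. ■

### 4.2 Proof of Theorem 2.2

The exponent $\omega(1,\kappa,1)$ is convex in $\kappa$ and invariant under permutation of its arguments [17]. Hence $\omega(1,\kappa,1)+(1-\kappa)/2\le\gamma$ for $\frac12\le\kappa\le1$. A $k\times k$ matrix can be inverted in $k^{\omega+o(1)}$ operations [5].

Suppose $\sqrt m\le k=O(m)$. Then a matrix product with dimensions $O(m),O(m),k$ in any order, or an inversion of order $k$, costs at most

$$m^{\gamma+o(1)}\sqrt{k/m}.\tag{4.4}$$

Number the sweep from index 0, and divide it into blocks of $L=2^{\lceil J/2\rceil}=\Theta(m^{1/4})$ steps. Let $s^\beta=s(z_{\beta L})$ be the slack vector at the start of block $\beta$. We maintain a vector $\bar s$ with $\frac12\le s_i^\beta/\bar s_i\le2$ for all $i$, together with

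$$M=\tilde A(\tilde A^T\bar S^{-2}\tilde A)^{-1}\tilde A^T,\qquad P=\bar S^{-1}M\bar S^{-1},\qquad \bar S=\operatorname{diag}(\bar s).$$

*Work within a block.* Take $\mathcal A=\{\bar S^{-1}s(z)\mid z\in\mathbb R^{n+1}\}$ and $\sigma^0=\bar S^{-1}s^\beta$. One of the appended slacks equals $t$ plus a constant. So, for each of the $L$ indices $j$ in the block, $F-\eta_jt$ has the form of $G$.

Proposition 2.1 and Lemma 3.2(b) give $D(z_{\beta L},\hat z_j)\le4r^2L^2+2r^2\le L^2$. Thus Lemma 4.1 applies with $E=L^2=O(\sqrt m)$.

Run its rounds simultaneously for all $L$ indices. In each round, the $L$ products with $P$ form one matrix product, which costs $m^{\gamma-1/4+o(1)}$ by (4.4). The remaining work is $O(m^{7/4}\log m)$ per index. There are $O(m^{1/4})$ blocks and $O(\sqrt m)$ indices, and $\gamma\ge9/4$ by definition. The total is therefore $m^{\gamma+o(1)}$.

One further product, with a left inverse of $\tilde A$, recovers all the points $z_j$ from their slacks within the same bound.

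*Work between blocks.* Initially $\bar s=s^0$, and $M$ costs $m^{\omega+o(1)}$. At block $\beta>0$, consider each power $2^h$ that divides $\beta$. Reset $\bar s_i$ to $s_i^\beta$ if, for some such $h$, the numbers $s_i^\beta$ and $s_i^{\beta-2^h}$ differ by a factor greater than $1+\frac1{4J}$.

The interval since the last reset of $\bar s_i$ is a union of at most $2J$ aligned dyadic intervals, none of which triggered a reset. The accumulated factor is therefore at most $(1+\frac1{4J})^{2J}<2$, as required.

By Proposition 2.1 and Lemma 3.2(a),

$$\|\ln s^\beta-\ln s^{\beta-2^h}\|\le2r+r2^hL\le2^hL.$$

So if $2^h$ is the largest power of two dividing $\beta$, the set $U$ of changed coordinates has $O(J^24^hL^2)$ elements. Let $N$ be the diagonal matrix of the changes in $\bar s_i^{-2}$ for $i\in U$. The Woodbury formula replaces $M$ by

$$M-M_{\cdot U}(N^{-1}+M_{UU})^{-1}M_{U\cdot}\,.$$

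By (4.4), this costs $m^{\gamma+o(1)}\,2^hL/\sqrt m$. It occurs at most $K/(2^hL)$ times for each $h$. Summing over the $O(\log m)$ values of $h$ completes the proof. ■

## 5. Analysis of the Randomized Sweep

### 5.1 Small Models of an Arc

A *model* is a function

$$\Phi(z)=y^Tz-\sum_{i\in I}w_i\ln s_i(z),\qquad w_i\ge1,$$

where $I$ is a subset of the constraints. Its *size* is $|I|$. Zero rows of $\tilde A$ contribute only constants and are omitted. We call $\Phi$ *$\delta$-accurate at $j$* if

$$e^{-\delta}\nabla^2F(\hat z_j)\preceq\nabla^2\Phi(\hat z_j)\preceq e^\delta\nabla^2F(\hat z_j)\quad\text{and}\quad\|\nabla\Phi(\hat z_j)-\nabla F(\hat z_j)\|^*_{\hat z_j}\le\delta .$$

We use two known results.

*Leverage scores* [7, 10]. Let $a_1,\dots,a_k$ span $\mathbb R^{n+1}$, where $k\le3m$. Let $Q=\sum_iu_ia_ia_i^T$ with all $u_i>0$, and put $q_i=a_i^TQ^{-1}a_i$. Numbers $\tilde q_i\in[q_i,2q_i]$ can be computed for all $i$ in $(kn+n^{\omega+o(1)})\log^{O(1)}\mu$ operations. The failure probability is at most any prescribed constant power of $1/\mu$.

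*Matrix Bernstein inequality* [23]. Let $X_i$ be independent $d_1\times d_2$ random matrices with mean zero and $\|X_i\|\le R$. Suppose that $\sum_i\mathbb EX_iX_i^T$ and $\sum_i\mathbb EX_i^TX_i$ have norm at most $V$. Then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$

**Lemma 5.1.** *Let $\delta\ge0$, $\varepsilon>0$, $\delta+\varepsilon\le1$ and $1\le\ell\le K$. Suppose $\Phi$ is $\delta$-accurate at $k,\dots,k+\ell$, and $z_k$ is close to $\hat z_k$. With probability at least $1-\mu^{-4}$, one can construct a model of size $O(n\ell^2\varepsilon^{-2}\log^2\mu)$ that is $(\delta+\varepsilon)$-accurate at the same indices. The construction uses $(|I|n+n^{\omega+o(1)})\log^{O(1)}\mu$ operations.*

*Proof.* Put $a_i=\tilde A_i^T/s_i(z_k)$ and $E=22\ell^2$. For an index $j$ of the arc, put

$$v=\hat z_j-z_k,\qquad\Delta_i=s_i(\hat z_j)/s_i(z_k)-1=-a_i^Tv .$$

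These quantities depend on $j$ and are used only in the analysis.

*Few constraints move far.* Let $D_w$ be defined like $D$, summing over $I$ with the weights $w_i$. Accuracy of the gradients, Lemma 3.2(c) and Proposition 2.1 give

$$D_w(\hat z_k,\hat z_j)=(\nabla\Phi(\hat z_j)-\nabla\Phi(\hat z_k))^T(\hat z_j-\hat z_k)\le3D(\hat z_k,\hat z_j)+2\le3r^2\ell^2+2 .$$

Accuracy of the Hessian at $k$ gives $D_w(z_k,\hat z_k)\le2e(2r)^2\le1$. By Lemma 3.2(b), $D_w(z_k,\hat z_j)\le11\ell^2$. Lemma 3.2(a) now yields

$$\sum_{i\in I}w_i\min\{\Delta_i^2,1\}\le E,\qquad 0<1+\Delta_i\le E.\tag{5.1}$$

Call $i$ *quiet* if $|\Delta_i|<1$, and define

$$Q_j=E^{-2}\sum_{i\in I}w_ia_ia_i^T+\sum_{i\text{ quiet}}w_ia_ia_i^T,\qquad\kappa_i=a_i^TQ_j^{-1}a_i .$$

We have $\nabla^2\Phi(\hat z_j)=\sum_iw_ia_ia_i^T/(1+\Delta_i)^2$. So (5.1) implies

$$Q_j\preceq5\,\nabla^2\Phi(\hat z_j),\qquad v^TQ_jv\le2E,\qquad\Delta_i^2\le2E\kappa_i.\tag{5.2}$$

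*Bounding $\kappa_i$ without knowing the quiet constraints.* In one *trial*, form a set $U$ by including each $i\in I$ independently with probability $\pi_i=\min\{1,w_i/(4E)\}$. Let

$$Q=E^{-2}\sum_{i\in I}w_ia_ia_i^T+\sum_{i\in U}\frac{w_i}{\pi_i}a_ia_i^T,\qquad q_i=a_i^TQ^{-1}a_i .$$

Compute the estimates $\tilde q_i$. Accept the trial if

$$\sum_i\min\{1,4Ew_i\tilde q_i\}\le64E(n+1).$$

To bound the chance of rejection we adapt the argument of [7]. Let $Q^{(i)}$ be the matrix formed from $U\cup\{i\}$, and put $\zeta_i=(w_i/\pi_i)\,a_i^T(Q^{(i)})^{-1}a_i$. This number is independent of the event $i\in U$. Taking a trace shows that $\sum_{i\in U}\zeta_i\le n+1$. Hence $\mathbb E\sum_i\pi_i\zeta_i\le n+1$.

The Sherman–Morrison formula gives $\zeta_i\ge\frac12\min\{1,w_iq_i/\pi_i\}$. Since $4E\pi_i\ge1$,

$$\mathbb E\sum_i\min\{1,4Ew_iq_i\}\le\mathbb E\sum_i4E\pi_i\min\{1,w_iq_i/\pi_i\}\le8E(n+1).$$

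By Markov's inequality, this sum exceeds $32E(n+1)$ with probability at most $1/4$. Otherwise the trial is accepted, provided the estimates are valid.

Now fix $i$ and $j$, and put $h=Q_j^{-1}a_i$. By (5.1), the constraints that are not quiet have total weight at most $E$. So $U$ contains one of them with probability at most $1/4$. If these constraints are left out of the second sum in $Q$, the expectation of $h^TQh$ is $h^TQ_jh=\kappa_i$. That quantity exceeds $4\kappa_i$ with probability at most $1/4$.

Thus, with probability at least $1/4$, none of the three bad events occurs. In that case the trial is accepted and

$$\kappa_i^2=(a_i^Th)^2\le q_i\,h^TQh\le4q_i\kappa_i .$$

Run $O(\log\mu)$ independent trials, and let $\bar q_i$ be the largest estimate $\tilde q_i$ from an accepted trial. Take a union bound over $i$, $j$ and the leverage computations. With probability at least $1-\mu^{-5}$,

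$$\kappa_i\le4\bar q_i\ \text{ for all } i,j,\qquad\sum_i\min\{1,4Ew_i\bar q_i\}=O(nE\log\mu).\tag{5.3}$$

We condition on this event.

*The new model.* Let $\Gamma=CE\varepsilon^{-2}\ln\mu$, where $C$ is a large absolute constant. Put $p_i=\min\{1,\Gamma w_i\bar q_i\}$. Draw independent variables $\chi_i\in\{0,1\}$ with means $p_i$, and set

$$\Phi'(z)=\Phi(z)+\sum_{i\in I}\Big(\frac{\chi_i}{p_i}-1\Big)w_i\big(-\ln s_i(z)-a_i^Tz\big).$$

The logarithms with $\chi_i=0$ cancel, and the others have weights $w_i/p_i\ge1$. So $\Phi'$ is a model, and it is formed in $O(|I|n)$ operations. By (5.3), $\sum_ip_i=O(n\Gamma\log\mu)$. A Chernoff bound gives the stated size with probability at least $1-\mu^{-5}$.

Fix $j$. Only the indices with $p_i<1$ contribute to $\Phi'-\Phi$. For these indices, (5.2) and (5.3) give

$$\frac{w_i\kappa_i}{p_i}\le\frac4\Gamma,\qquad\Delta_i^2\le\frac{8E}\Gamma\le\frac14.\tag{5.4}$$

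Consider the Hessian first. Write $\Sigma=\nabla^2\Phi(\hat z_j)$. The normalized error is $\sum_i(\chi_i/p_i-1)Y_i$, where

$$Y_i=\frac{w_i\,\Sigma^{-1/2}a_ia_i^T\Sigma^{-1/2}}{(1+\Delta_i)^2}.$$

We have $\sum_iY_i\preceq I$. By (5.2) and (5.4), $\|Y_i\|/p_i\le80/\Gamma$. The Bernstein inequality therefore applies with $R=V=80/\Gamma$.

For the gradient,

$$Q_j^{-1/2}\big(\nabla\Phi'(\hat z_j)-\nabla\Phi(\hat z_j)\big)=\sum_i\Big(\frac{\chi_i}{p_i}-1\Big)w_i\Big(\frac1{1+\Delta_i}-1\Big)Q_j^{-1/2}a_i .$$

By (5.2) and (5.4), each summand has norm at most

$$\frac{2w_i|\Delta_i|\sqrt{\kappa_i}}{p_i}\le\frac{8\sqrt{2E}}\Gamma.$$

By (5.1) and (5.4), the expected squared norms sum to at most

$$\sum_{p_i<1}\frac{4w_i^2\Delta_i^2\kappa_i}{p_i}\le\frac{16}\Gamma\sum_{p_i<1}w_i\Delta_i^2\le\frac{16E}\Gamma .$$

Take $C$ large enough. Then, with probability at least $1-\mu^{-5}$, the Hessian error is at most $\varepsilon/2$ and the gradient error is at most $\varepsilon/4$ for all $j$ simultaneously.

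The first bound gives $e^{-\varepsilon}\Sigma\preceq\nabla^2\Phi'(\hat z_j)\preceq e^\varepsilon\Sigma$. Since $Q_j\preceq5e\,\nabla^2F(\hat z_j)$, the second gives an error of at most $\sqrt{5e}\,\varepsilon/4\le\varepsilon$ in the dual norm of $F$. Thus $\Phi'$ is $(\delta+\varepsilon)$-accurate. The total failure probability is at most $3\mu^{-5}\le\mu^{-4}$. ■

### 5.2 Proof of Theorem 2.3

Number the sweep from index 0, and put $\varepsilon=r^2/J$. We maintain models $\Phi_J,\dots,\Phi_0$, with $\Phi_J=F$.

At step $k$, consider in decreasing order each $h<J$ for which $2^h$ divides $k$. Rebuild $\Phi_h$ from $\Phi_{h+1}$ by Lemma 5.1, using the point $z_k$ and $\ell=2^h$. The arcs are nested. By induction, $\Phi_h$ is $(J-h)\varepsilon$-accurate on its arc. In particular, $\Phi_0$ is $r^2$-accurate at $k+1$.

Next apply Newton's method to $f=\Phi_0-\eta_{k+1}t$, starting from $z_k$. The decrement of $f$ at $\hat z_{k+1}$ is at most $2r^2$. So the minimizer of $f$ is within $3r^2$ of $\hat z_{k+1}$ in the local norm of $f$.

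By Proposition 2.1 and the accuracy of the Hessian, $z_k$ is within an absolute constant times $r$ of $\hat z_{k+1}$ in that norm. By Lemma 3.1, a constant number of Newton steps produces a point $z_{k+1}$ at which the decrement is at most $r^2$. This point is within an absolute constant times $r^2$ of $\hat z_{k+1}$, in the norm of $f$ and hence in the norm of $F$. For small $r$ it lies in $Z$ and is close to $\hat z_{k+1}$.

There are fewer than $2K\le4\sqrt m$ calls to Lemma 5.1, each with fresh randomness. Given that the earlier calls succeeded, the hypotheses of the next call hold. The sweep therefore fails with probability at most $4\sqrt m\,\mu^{-4}\le\mu^{-3}$.

It remains to count operations, and we omit powers of $\log\mu$. The model $\Phi_0$ has size $O(n)$, so all the Newton steps together cost $\sqrt m\,n^{\omega+o(1)}$.

The model $\Phi_h$ is rebuilt $K/2^h$ times, each time from a model of size

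$$O(\min\{m,\ n4^h\})=O(2^h\sqrt{mn}).$$

The work at level $h$ is therefore

$$\frac K{2^h}\,O\big(2^h\sqrt{mn}\cdot n+n^{\omega+o(1)}\big)=O\big(mn^{3/2}+2^{-h}\sqrt m\,n^{\omega+o(1)}\big).$$

Summing over the $J=O(\log m)$ levels proves the theorem. ■
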